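# Stretching the tail: A short proof of dimensionality reduction for k-means, PCA and projective clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Feldman, Schmidt and Sohler. It states that the rank-$O(k/\varepsilon^2)$ approximation of a matrix $A$, together with one additive constant, preserves up to a factor $1\pm\varepsilon$ the sum of squared distances from the rows of $A$ to every set lying in a $k$-dimensional subspace.

The proof multiplies the discarded part of $A$ by a real parameter $t$. After a quadratic correction, the cost is a concave function of $t$ that equals the estimate at $t=0$ and the true cost at $t=1$. It is nonnegative on a long interval, so these two values are close. The only result we assume is the existence of the singular value decomposition.

The argument also gives the best possible rank. Rank $m$ guarantees error $\varepsilon$ on all inputs if and only if $m\ge k/\varepsilon^2+2k/\varepsilon$, and this rank is needed already for $k$-means queries.

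## 1 Introduction

**High-dimensional data.** Many methods of data analysis fit a shape to $n$ points in $\mathbb R^d$ by minimizing the sum of squared distances. The shape is a finite set in $k$-means, a flat in principal component analysis (PCA), and a union of flats in projective clustering. Each such shape lies in a subspace whose dimension is bounded independently of $n$ and $d$, although the subspace changes from one candidate shape to the next.

**Coresets.** Feldman, Schmidt and Sohler [6] showed that one projection serves all these candidates at once. Project the points onto their top $O(k/\varepsilon^2)$ singular directions, and record the total squared length of what was removed. For every shape in a $k$-dimensional subspace, this number plus the cost of the projected points is within $1\pm\varepsilon$ of the original cost. This is the main theorem of [6], and it is what makes their coresets (small summaries that approximate the cost of every shape) have size independent of $d$.

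**Stretching the tail.** The earlier proofs estimate how far the projection moves the points and then convert movement into a change of cost. We instead magnify the removed part by a factor of about $1/\varepsilon$, with either sign, and prove a crude lower bound on the cost of the magnified input. For this bound the shape can be replaced by the whole subspace that contains it. Concavity then yields both inequalities of the theorem.

## 2 Related work

**The original proof.** The proof in [6] has five steps:

1. It compares the squared lengths of the original and the reduced points after both are projected onto a query subspace (Lemma 6.1 there).
2. It deduces the theorem for subspace queries (Lemma 6.2).
3. It bounds the distances between corresponding projected points (Corollary 7.1).
4. It proves a weak triangle inequality for squared distances (Lemma 7.1).
5. It splits the cost into parts inside and orthogonal to the query subspace, applies the spectral estimates with accuracy $\varepsilon^2/30$, and adds three error terms (Theorem 8.1).

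The journal version [7] and Schmidt's thesis [9] are expanded accounts of this work. Balcan, Kanchanapally, Liang and Woodruff [2] extend the theorem to distributed PCA. Their proof also goes through the estimates of steps 1 and 3, which they call the close projection property.

Our proof has one spectral calculation, comparable to step 1. Steps 2–5 are replaced by the fact that an infimum of affine functions is concave. It uses no triangle or Cauchy–Schwarz inequality, and has no error terms to balance.

**Projection costs.** Cohen, Elder, Musco, Musco and Persu [3] give a short proof that rank $\lceil k/\varepsilon\rceil$ preserves the cost of every rank-$k$ orthogonal projection; see also [8]. This covers subspace queries. It also covers the $k$-means cost of a partition, with the centroids recomputed for the reduced points. It does not cover an arbitrary prescribed set of centers, and Theorem 4.2 below shows that rank $O(k/\varepsilon)$ is insufficient for those queries.

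**Other powers of the distance.** Sohler and Woodruff [10] generalize the reduction to $p$-th powers of distances, using an iteratively constructed subspace and one extra coordinate per point; see also [5]. Their analysis likewise shows that two projections of the input are close and then bounds the effect of moving the points.

**Borrowed ideas.** The comparison of $k$ discarded directions with $m$ retained ones comes from [6]. Encoding a subspace by weights in $[0,1]$ with sum at most $k$ is the standard proof of Ky Fan's maximum principle [4], and is used in [3, Lemma 5]. The concavity of $x\mapsto\operatorname{dist}^2(x,S)-\|x\|^2$ is classical; see Asplund [1]. The contribution here is to connect these facts by stretching the tail. We are not aware of an earlier appearance of this argument or of the exact rank that it gives.

## 3 Background and Notation

**Distances.** The rows $a_1,\dots,a_n$ of a real $n\times d$ matrix $A$ are regarded as points. For a nonempty set $S\subseteq\mathbb R^d$, put

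$$\operatorname{dist}^2(x,S)=\inf_{s\in S}\|x-s\|^2,\qquad \operatorname{dist}^2(A,S)=\sum_{i=1}^n\operatorname{dist}^2(a_i,S).$$

The norm is Euclidean for vectors and Frobenius for matrices. Subspaces are linear. An affine $k$-flat lies in a subspace of dimension at most $k+1$.

**Singular Value Decomposition.** Write $A=\sum_{i=1}^r\sigma_iu_iv_i^\top$, where $r$ is the rank, $\sigma_1\ge\dots\ge\sigma_r>0$, and each of the families $(u_i)$ and $(v_i)$ is orthonormal. The *rank-$m$ approximation*, the *tail*, and the squared norm of the tail are

$$A_m=\sum_{i\le m}\sigma_iu_iv_i^\top,\qquad R=A-A_m,\qquad \Delta=\|R\|^2=\sum_{i>m}\sigma_i^2 .$$

The indices in these sums never exceed $r$.

**Distances to Subspaces.** Let $P$ be the orthogonal projection onto a $k$-dimensional subspace $L$, and set $p_i=v_i^\top Pv_i$. Since the $v_i$ are orthonormal,

$$0\le p_i\le 1,\qquad \sum_i p_i\le\operatorname{tr}P=k. \tag{3.1}$$

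Since the $u_i$ are orthonormal, every real $t$ satisfies

$$\operatorname{dist}^2(A_m+tR,L)=\|(A_m+tR)(I-P)\|^2=\sum_{i\le m}\sigma_i^2(1-p_i)+t^2\sum_{i>m}\sigma_i^2(1-p_i). \tag{3.2}$$

## 4 Our results

The main result bounds the error at every rank $m\ge k$.

**Theorem 4.1.** *Let $A$ be an $n\times d$ matrix, let $m\ge k\ge1$ be integers, and put $T=\sqrt{1+m/k}$. Every nonempty set $S$ lying in a $k$-dimensional subspace of $\mathbb R^d$ satisfies*

$$\frac{T}{T+1}\operatorname{dist}^2(A,S)\;\le\;\operatorname{dist}^2(A_m,S)+\|A-A_m\|^2\;\le\;\frac{T}{T-1}\operatorname{dist}^2(A,S). \tag{4.3}$$

*In particular, if $0<\varepsilon<1$ and $m\ge k/\varepsilon^2+2k/\varepsilon$, then*

$$(1-\varepsilon)\operatorname{dist}^2(A,S)\;\le\;\operatorname{dist}^2(A_m,S)+\|A-A_m\|^2\;\le\;(1+\varepsilon)\operatorname{dist}^2(A,S). \tag{4.4}$$

Theorem 4.1 of [6] asserts (4.4) for compact $S$ and $m=b\lceil k/\varepsilon^2\rceil$, with $b$ a sufficiently large constant. It follows for every $b\ge3$. Sections 5 and 6 contain the proof.

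**$k$-means.** The condition on $m$ cannot be relaxed, even if $S$ consists of $k$ points.

**Theorem 4.2.** *Let $k,m\ge1$ be integers and $0<\varepsilon<1$, with $m<k/\varepsilon^2+2k/\varepsilon$. There are a matrix $A$ and a set $S$ of $k$ points for which the right-hand inequality of (4.4) fails.*

This theorem concerns the estimate in (4.4), not arbitrary summaries of $A$. It is proved in Section 7 and is not used in the proof of Theorem 4.1.

## 5 The Stretched Input and One Linear Subspace

The matrix $A_m$ has $m$ directions, each at least as heavy as any direction of the tail. A $k$-dimensional subspace captures at most $k$ directions in total. So the part of $A_m$ that it misses is at least $m/k$ times the part of the tail that it captures. The following lemma records this in the form we need.

**Lemma 5.1.** *Let $m\ge k\ge 1$ and $T=\sqrt{1+m/k}$. For every $k$-dimensional subspace $L$,*

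$$\operatorname{dist}^2(A_m\pm TR,\,L)\;\ge\;\frac mk\,\Delta .$$

*Proof.* If $m\ge r$, then $\Delta=0$ and there is nothing to prove. Otherwise, (3.2) with $t^2=1+m/k$ gives

$$
\begin{aligned}
\operatorname{dist}^2(A_m\pm TR,L)-\frac mk\Delta
&=\sum_{i}\sigma_i^2(1-p_i)-\frac mk\sum_{i>m}\sigma_i^2p_i\\
&\ge\sigma_m^2\Big(m-\sum_{i\le m}p_i-\frac mk\sum_{i>m}p_i\Big)\;\ge\;0 .
\end{aligned}
$$

For the first inequality, drop the terms with $i>m$ from the first sum and compare each remaining $\sigma_i$ with $\sigma_m$. The second holds because $m/k\ge1$ and $\sum_ip_i\le k$, by (3.1). □

## 6 Dimensionality Reduction for Arbitrary Shapes

We now join the estimate to the true cost by a concave function. Lemma 5.1 says that this function is still nonnegative at $\pm T$.

*Proof of Theorem 4.1.* For real $t$, define

$$f(t)=\operatorname{dist}^2(A_m+tR,\,S)+(1-t^2)\Delta .$$

Then $f(0)=\operatorname{dist}^2(A_m,S)+\Delta$ and $f(1)=\operatorname{dist}^2(A,S)$.

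If $x$ and $y$ are corresponding rows of $A_m$ and $R$, then

$$\operatorname{dist}^2(x+ty,S)-t^2\|y\|^2=\inf_{s\in S}\Big(\|x-s\|^2+2t\langle x-s,\,y\rangle\Big).$$

This is an infimum of affine functions of $t$, so it is concave. Summing over the rows and adding $\Delta$ shows that $f$ is concave.

Let $L\supseteq S$ be a $k$-dimensional subspace. Distances to $S$ are at least distances to $L$, and $1-T^2=-m/k$. Hence Lemma 5.1 gives $f(\pm T)\ge0$. Concavity at the points $0<1<T$ and at the points $-T<0<1$ now yields

$$
\begin{aligned}
f(1)&\ge\frac{T-1}{T}f(0)+\frac1Tf(T)\ge\frac{T-1}{T}f(0),\\[2pt]
f(0)&\ge\frac{T}{T+1}f(1)+\frac1{T+1}f(-T)\ge\frac{T}{T+1}f(1).
\end{aligned}
$$

This is (4.3). Finally, $m\ge k/\varepsilon^2+2k/\varepsilon$ is equivalent to $T\ge1+1/\varepsilon$. In that case $T/(T-1)\le1+\varepsilon$ and $T/(T+1)\ge1-\varepsilon$, which proves (4.4). □

**PCA queries.** The same function shows why subspace queries need only rank $k/\varepsilon$. If $S=L$, then (3.2) gives $f(t)=f(0)-ct^2$ with $c=\sum_{i>m}\sigma_i^2p_i\ge0$. From $f(T)\ge0$ we get $c\le f(0)/T^2$, and therefore

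$$f(1)\le f(0)\le(1+k/m)\,f(1).$$

This recovers the rank $\lceil k/\varepsilon\rceil$ of [3, Theorem 7].

## 7 A Matching Lower Bound for k-means

We make the singular values nearly equal and place one center in each discarded direction.

*Proof of Theorem 4.2.* Put $T=\sqrt{1+m/k}$ and choose $\alpha>\sqrt{m/k}$. Let $A$ have the $n=2mk$ rows

$$(\pm\alpha e_i,\;e_j)\in\mathbb R^m\times\mathbb R^k,\qquad 1\le i\le m,\quad 1\le j\le k,$$

where $e_i$ and $e_j$ are standard basis vectors. The matrix $A^\top A$ is diagonal. Its first $m$ diagonal entries equal $2k\alpha^2$, and its last $k$ equal $2m<2k\alpha^2$. Thus $A_m$ has the rows $(\pm\alpha e_i,0)$, and $\Delta=n$.

Let $S=\{(0,Te_j):1\le j\le k\}$. The center nearest to $(\pm\alpha e_i,e_j)$ is $(0,Te_j)$, so

$$\operatorname{dist}^2(A,S)=n\big(\alpha^2+(T-1)^2\big),\qquad \operatorname{dist}^2(A_m,S)+\Delta=n\big(\alpha^2+T^2+1\big).$$

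As $\alpha^2$ decreases to $m/k=T^2-1$, the ratio of the second quantity to the first tends to

$$\frac{2T^2}{2T^2-2T}=\frac{T}{T-1}.$$

The assumption on $m$ means that $1<T<1+1/\varepsilon$, so this limit exceeds $1+\varepsilon$. Hence the right-hand inequality of (4.4) fails when $\alpha$ is close enough to $\sqrt{m/k}$. □
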